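# A Short Proof of a Corrected Compositional Bisimulation Theorem for Stochastic Interconnected Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saharsh, Belamfedel Alaoui, Swikir, Jagtap and Saoud give conditions for a stochastic network to be approximately (alternatingly) bisimilar, in the $q$-th moment, to an approximate composition of noise-free local abstractions. A linear star network shows that their result is false as printed, because one gain inequality ignores a maximum over neighbours. We correct that inequality and give a short proof of the resulting theorem, with the same abstraction and the same precision. The proof uses one scalar recursion and one construction that serves all four simulation relations. It assumes contracting drifts, and that the internal inputs of the abstraction are selected together with its external inputs. Recovering the original constants requires three further conventions, which we state: convex internal input sets, a link between the deterministic and moment gains, and noise bounds valid for random internal inputs.

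**Keywords:** Stochastic systems, Symbolic control, Compositional abstraction, Approximate bisimulation

## 1 Introduction

Symbolic control replaces a dynamical system by a simpler model and transfers controllers through an approximate simulation or bisimulation relation [5]. For a network, one would like to assemble this model from models of the subsystems.

For deterministic networks, bisimilar abstractions were composed in [6, 7]. The approximate composition of [3] allows a mismatch between internal inputs and neighbouring outputs, and it yields simulation in one direction. The converse direction was studied in [2] under incremental input-to-state stability ($\delta$-ISS). For stochastic systems, [8] compares random states with deterministic symbols in a moment metric, and [4] does so compositionally in continuous time.

The closest work is [1]. Its main result, Corollaries 1 and 2, asserts that a discrete-time stochastic network is $(2\varepsilon+\vartheta,\mu)$-approximately (alternatingly) bisimilar to an approximate composition of local abstractions. The argument passes through two intermediate networks. It uses eight theorems, transitivity of stochastic simulation, and the composition results of [3].

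We do not prove that statement as printed, since it is false. Our contributions are as follows.

- For contracting subsystems satisfying two gain inequalities, we prove compositional (alternating) bisimilarity directly (Theorem 1). Abstract internal inputs are treated as selected inputs.
- We deduce the main result of [1], for every $q$ and with its original precision, after correcting one term in one hypothesis (Corollary 1). This step uses conventions (C1)–(C3) of Section 2.4.
- We show that a correction is necessary even for linear systems (Example 1). We also show that the alternating statement can fail if abstract internal inputs are adversarial (Example 2).

Compared with [1], the simplification is to estimate only the amount by which the tracking error exceeds a fixed threshold. Noise and composition mismatch are then handled in one induction. No bisimulation with an intermediate network is needed, and no result of [1, 2, 3] is invoked.

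Several ingredients are borrowed. The matching of internal inputs is from [3], and the enlarged tolerance is from [1, 2]. Comparison with a noise-free trajectory under the same inputs appears in [9, 10] and, for random inputs, in [4]. The induction is of the usual small-gain kind [11]. The splitting in Lemma 2 is a shortened form of the one in [1, Lemma 1].

## 2 Preliminaries and Problem statement

**Notations:** We write $\|\cdot\|$ for the infinity norm and $r_+=\max(r,0)$. An integer $q\ge1$ is fixed, and $\|\mathbf x\|_q=(\mathbb E\|\mathbf x\|^q)^{1/q}$. A maximum over an empty set is $0$.

### 2.1 Stochastic subsystems

For $i$ in a finite set $I$, consider

$$\mathbf x_i(k+1)=f_i(\mathbf x_i(k),u_i(k),v_i(k))+g_i(\mathbf x_i(k))\mathbf w_i(k). \tag{1}$$

The state set is $X_i\subseteq\mathbb R^{n_i}$ and the initial set is $X_i^0$. The external input lies in a pseudometric space $U_i$, and the internal input lies in a set $V_i$. The maps $f_i:X_i\times U_i\times V_i\to X_i$ and $g_i$ are Borel. The noises are bounded, mutually independent, and identically distributed in time.

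As in the proofs of [1], all inputs are admissible, so solutions stay in $X_i$ almost surely. Deleting the noise gives a transition system $S_i$ whose output is its state.

Subsystem $i$ has a set $\mathcal N(i)$ of $d_i$ neighbours, and $x_{\mathcal N(i)}=(x_j)_{j\in\mathcal N(i)}$. So that the subsystems can be connected exactly, we assume

$$\prod_{j\in\mathcal N(i)}X_j\subseteq V_i\subseteq\prod_{j\in\mathcal N(i)}\mathbb R^{n_j}.$$

### 2.2 Approximate (alternating) bisimulation relations

An input of a transition system is *admissible* at a state if it has a successor there.

**Definition 1.** For transition systems $T_1,T_2$, write $T_1\preccurlyeq^{\varepsilon,\mu}T_2$ if there is a relation between their states such that:

1. every initial state of $T_1$ is related to an initial state of $T_2$;
2. related states have outputs within distance $\varepsilon$;
3. at related states, for every admissible input $a_1$ of $T_1$ and every $a_1$-successor, some admissible input $a_2$ of $T_2$ within $\mu$ of $a_1$ has a related successor.

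Write $T_1\,\widehat\preccurlyeq^{\varepsilon,\mu}\,T_2$ if the same holds with item 3 replaced by:

3′. at related states, for every admissible $a_2$ there is an admissible $a_1$ within $\mu$ of it such that every $a_1$-successor is related to some $a_2$-successor.

The systems are *$(\varepsilon,\mu)$-bisimilar* if $\preccurlyeq^{\varepsilon,\mu}$ holds in both directions. They are *$(\varepsilon,\mu)$-alternatingly bisimilar* if $\widehat\preccurlyeq^{\varepsilon,\mu}$ holds in both directions.

For subsystems, the bound $\mu$ applies to both external and internal inputs. For networks, only external inputs are compared, using the maximum over $i$.

### 2.3 Interconnections

A *run* of the stochastic network $M$ is a solution of (1) with $v_i(k)=\mathbf x_{\mathcal N(i)}(k)$, a deterministic initial state in $\prod_iX_i^0$, and deterministic external inputs. Following [8] and [1, Special Cases 1 and 3], the states of $M$ are the random variables $\mathbf x(k)$, labelled by their time $k$. Each state thus has exactly one successor for each input.

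Let $\hat S_i$ be transition systems, possibly nondeterministic, with states $\hat x_i$, inputs $(\hat u_i,\hat v_i)$ and outputs $\hat y_i\in\mathbb R^{n_i}$. Fix $\varepsilon_i,\mu_i,\kappa_i\ge0$, and put $\varepsilon=\max_i\varepsilon_i$ and $\mu=\max_i\mu_i$.

The abstract network $\hat S$ has product states, initial states and successors. An input $(\hat u,\hat v)$ is admissible if each component is locally admissible and

$$\|\hat v_i-\hat y_{\mathcal N(i)}\|\le\kappa_i+\mu_i+\varepsilon\qquad(i\in I). \tag{2}$$

So $\hat v$ is selected along with $\hat u$, as it is when a transition kernel is specified in [1, Definition 8]. Remark 3 treats the adversarial alternative.

The output distance between the networks is $\max_i\|\mathbf x_i-\hat y_i\|_q$, as in the proof of [1, Theorem 7]. A random variable and a point have only one coupling. The additional requirement $\varrho=0$ in [1] therefore says just that the successors are related, and we omit $\varrho$.

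### 2.4 Problem formulation

Let $\vartheta_i>0$ and $\vartheta=\max_i\vartheta_i$. Corollaries 1 and 2 of [1] make the following assumptions for each $i$, including those needed to define their constant $\mathcal B_i$.

**(H1)** The drift is $f_i(x,u,v)=L_ix+h_i(u,v)$ with $0<L_i<1$, and $S_i$ is $\delta$-ISS. In particular, trajectories with equal external inputs satisfy

$$\|x(k)-x'(k)\|\le\beta_i(\|x(0)-x'(0)\|,k)+\gamma_i\big(\max_{t<k}\|v(t)-v'(t)\|\big),$$

with $\beta_i\in\mathcal{KL}$ and $\gamma_i\in\mathcal K_\infty$. Moreover, $\beta_i(\varepsilon,1)+\gamma_i(3\varepsilon+2\mu_i)\le\varepsilon$.

**(H2)** System (1) is $\delta$-ISS in the $q$-th moment, with internal gain $\phi_i$ and additive offset $\psi_i$. It satisfies [1, Assumption 1] with $\lambda_i\in(0,1)$ and a sequence $\bar\alpha_i$. We use only two consequences. If two solutions have the same initial state and inputs but independent noises, then

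$$\begin{aligned}
\mathbb E\|\mathbf x_i(k)-\mathbf x_i'(k)\|^q&\le\psi_i,\\
\mathbb E\|(1-\lambda_i)g_i(\mathbf x_i(k))\mathbf w_i(k)+\lambda_ig_i(\mathbf x_i'(k))\mathbf w_i'(k)\|^q&\le\bar\alpha_i(k+1).
\end{aligned}\tag{3}$$

**(H3)** $S_i$ is $(\varepsilon_i,\mu_i)$-(alternatingly) bisimilar to $\hat S_i$, and $(\vartheta_i,0)$-(alternatingly) bisimilar to (1). The composition is compatible, meaning that (2) always has a solution $\hat v_i$.

**(H4)** $\mathcal B_i+2^{q-1}\big(\phi_i(\kappa_i)+\phi_i(\vartheta_i)\big)\le\vartheta^q$.

Here $\mathcal B_i$ is the constant of [1, Lemma 1]. By its definition,

$$\mathcal B_i\ge\mathcal B_i^0:=4^{q-1}\sup_{k\ge1}\big(\lambda_i\psi_i+\bar\alpha_i(k)+s_i(k)\big),\qquad
s_i(k)=\Big(\frac{L_i}{1-L_i}\Big)^{q-1}\sum_{t=1}^{k-1}L_i^{k-t}\bar\alpha_i(t).$$

The difference comes from an allowed initial mismatch $\vartheta'<\vartheta$. When $q=1$ and $\beta_i(r,k)\le r$, the difference is at most $\vartheta'$.

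We also adopt three conventions that [1] uses but does not list in its corollaries.

- **(C1)** $V_i$ is convex. This is assumed in [1, Theorems 3 and 4], on which the corollaries rest.
- **(C2)** $\phi_i\ge4^{q-1}\gamma_i^q$. The two gains share one symbol in [1], and the gains computed there satisfy this relation.
- **(C3)** The bounds (3) also hold when the common internal input is the random signal $\mathbf x_{\mathcal N(i)}$ of a run. The proof of [1, Theorem 7] applies the local bounds to such signals. This is automatic for constant $g_i$, since the left sides of (3) then do not depend on the inputs.

**Problem.** Correct (H4), and prove directly that $M$ and $\hat S$ are then $(2\varepsilon+\vartheta,\mu)$-(alternatingly) bisimilar.

## 3 On the distance between a run and its noise-free shadows

The main argument does not need affine drifts.

**Assumption 1.** For each $i$ there are $L_i\in[0,1)$ and a nondecreasing subadditive function $\omega_i:[0,\infty)\to[0,\infty)$, with $\omega_i(0)=0$, such that

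$$\|f_i(x,u,v)-f_i(x',u,v')\|\le L_i\|x-x'\|+(1-L_i)\,\omega_i(\|v-v'\|).$$

Given a run, let $\tilde{\mathbf x}_i$ be subsystem $i$ with the same inputs and its own noise removed:

$$\tilde{\mathbf x}_i(k+1)=f_i(\tilde{\mathbf x}_i(k),u_i(k),\mathbf x_{\mathcal N(i)}(k)),\qquad\tilde{\mathbf x}_i(0)=\mathbf x_i(0).$$

For a given $\vartheta\ge0$, define

$$b_i=\sup_{\text{runs},\,k}\|\mathbf x_i(k)-\tilde{\mathbf x}_i(k)\|_q,\qquad
\Gamma_i=\sup_\xi\Big\|\omega_i\Big(\kappa_i+\max_{j\in\mathcal N(i)}\xi_j\Big)\Big\|_q.$$

Here and below, $\sup_\xi$ ranges over families of nonnegative random variables with $\|\xi_j\|_q\le\vartheta$. Thus $b_i$ measures the effect of the subsystem's own noise, and $\Gamma_i$ measures the error inherited from its neighbours. Minkowski's inequality gives $b_i\le\sup_x\|g_i(x)\mathbf w_i(0)\|_q/(1-L_i)$. Section 4.2 bounds both numbers by the constants of [1].

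Put $\tau_i=2\varepsilon+2\mu_i$.

**Definition 2.** A point $z$ is a *shadow* of a state $\mathbf x(k)$ of $M$ if, for some run reaching that state, there are deterministic points $z(0)=\mathbf x(0),\dots,z(k)=z$ and $v_i(t)\in V_i$ such that

$$z_i(t+1)=f_i(z_i(t),u_i(t),v_i(t)),\qquad\|v_i(t)-z_{\mathcal N(i)}(t)\|\le\kappa_i+\tau_i$$

for all $i$ and $t<k$. The $u_i(t)$ are the external inputs of that run.

**Lemma 1.** Let Assumption 1 hold, and let $\eta,\vartheta\ge0$ satisfy

$$\omega_i(\eta+\tau_i)\le\eta,\qquad b_i+\Gamma_i\le\vartheta\qquad(i\in I). \tag{4}$$

Then every shadow $z$ of a state $\mathbf x$ satisfies $\|\mathbf x_i-z_i\|_q\le\eta+\vartheta$ for all $i$.

*Proof.* Along the trajectories of Definition 2, put

$$e_i=(\|\tilde{\mathbf x}_i-z_i\|-\eta)_+,\qquad\xi_i=e_i+\|\mathbf x_i-\tilde{\mathbf x}_i\|.$$

Then $\|\mathbf x_i-z_i\|\le\eta+\xi_i$. It suffices to show that $\|e_i\|_q\le\Gamma_i$ for all $i$ at all times, because this gives $\|\xi_i\|_q\le\Gamma_i+b_i\le\vartheta$.

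Initially $e_i=0$. Suppose the claim holds at time $t$. We have

$$\|\mathbf x_{\mathcal N(i)}(t)-v_i(t)\|\le(\eta+\tau_i)+\Big(\kappa_i+\max_{j\in\mathcal N(i)}\xi_j(t)\Big).$$

Assumption 1, subadditivity and (4) give

$$\|\tilde{\mathbf x}_i(t+1)-z_i(t+1)\|\le L_i(\eta+e_i(t))+(1-L_i)\Big[\eta+\omega_i\Big(\kappa_i+\max_{j\in\mathcal N(i)}\xi_j(t)\Big)\Big].$$

Subtracting $\eta$ leaves

$$e_i(t+1)\le L_ie_i(t)+(1-L_i)\,\omega_i\Big(\kappa_i+\max_{j\in\mathcal N(i)}\xi_j(t)\Big). \tag{5}$$

Hence $\|e_i(t+1)\|_q\le L_i\Gamma_i+(1-L_i)\Gamma_i=\Gamma_i$. $\square$

## 4 Compositional bisimilar abstractions for stochastic networks

### 4.1 Approximate (alternating) bisimilarity of the networks

**Theorem 1.** Let $M$ and $\hat S$ be as in Section 2.3, and let Assumption 1 and (4) hold. If each $S_i$ is $(\varepsilon_i,\mu_i)$-bisimilar to $\hat S_i$, then $M$ is $(\varepsilon+\eta+\vartheta,\mu)$-bisimilar to $\hat S$. The same implication holds for alternating bisimilarity.

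*Proof.* Fix any one of the four simulations to be proved. Let $\mathcal R_i$ witness the local simulation of the same kind and direction, written as a set of pairs $(z_i,\hat x_i)$. Define

$$\mathcal R=\{(\mathbf x,\hat x):\ \mathbf x\text{ has a shadow }z\text{ with }(z_i,\hat x_i)\in\mathcal R_i\text{ for all }i\}.$$

Every initial state of $M$ is its own shadow, so item 1 of Definition 1 is inherited from the $\mathcal R_i$. Item 2 follows from Lemma 1 and $\|z_i-\hat y_i\|\le\varepsilon$. For the transition condition, take $(\mathbf x,\hat x)\in\mathcal R$ with shadow $z$.

*Case 1: an input $u$ of $M$ is given.* This covers $M\preccurlyeq\hat S$ and $\hat S\,\widehat\preccurlyeq\,M$.

Put $v_i=z_{\mathcal N(i)}$ and $z_i'=f_i(z_i,u_i,v_i)$. Then $z'$ is a shadow of the $u$-successor of $\mathbf x$. The relation $\mathcal R_i$ supplies an admissible $(\hat u_i,\hat v_i)$ within $\mu_i$ of $(u_i,v_i)$. Some successor under this input is related to $z_i'$, and in the alternating case every successor is. Since $\|\hat v_i-\hat y_{\mathcal N(i)}\|\le\mu_i+\varepsilon$, the input $(\hat u,\hat v)$ satisfies (2), as required.

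*Case 2: an admissible input $(\hat u,\hat v)$ of $\hat S$ is given.* This covers $\hat S\preccurlyeq M$, where a successor $\hat x'$ is also given, and $M\,\widehat\preccurlyeq\,\hat S$.

The relation $\mathcal R_i$ supplies $(u_i,v_i)$ within $\mu_i$ of $(\hat u_i,\hat v_i)$. The point $z_i'=f_i(z_i,u_i,v_i)$ is related to the given $\hat x_i'$ or, in the alternating case, to some successor $\hat x_i'$. By (2),

$$\|v_i-z_{\mathcal N(i)}\|\le\mu_i+(\kappa_i+\mu_i+\varepsilon)+\varepsilon=\kappa_i+\tau_i.$$

So $z'$ is a shadow of the $u$-successor of $\mathbf x$, and that successor is related to $\hat x'$. $\square$

### 4.2 The corrected result in the original constants

**Lemma 2.** Under (H1), (H2) and (C3), we have $(b_i+r)^q\le\mathcal B_i+4^{q-1}r^q$ for every $r\ge0$.

*Proof.* Fix a run and drop the index $i$. Let $\mathbf x'$ be the copy of the subsystem in (3), and put $\mathbf n=(1-\lambda)\mathbf x+\lambda\mathbf x'-\tilde{\mathbf x}$. The three processes share their initial state and inputs. So $\mathbf n(0)=0$, and $\mathbf n(k+1)-L\mathbf n(k)$ is the noise combination in (3).

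Since $\mathbf x-\tilde{\mathbf x}=\lambda(\mathbf x-\mathbf x')+\mathbf n$, for $k\ge1$ we obtain

$$\|\mathbf x(k)-\tilde{\mathbf x}(k)\|_q\le\lambda\psi^{1/q}+\sum_{t=1}^kL^{k-t}\bar\alpha(t)^{1/q}\le(\lambda\psi)^{1/q}+\bar\alpha(k)^{1/q}+s(k)^{1/q}.$$

The last step uses Hölder's inequality and $\sum_{t=1}^{k-1}L^{k-t}\le L/(1-L)$. Add $r$, apply $(a_1+\dots+a_4)^q\le4^{q-1}\sum_la_l^q$, and take the supremum. $\square$

**Corollary 1.** Assume (H1)–(H3) and (C1)–(C3). In place of (H4), suppose that each $i$ satisfies one of the following:

**(a)** $\displaystyle\mathcal B_i+\sup_\xi\mathbb E\Big[\phi_i\Big(\kappa_i+\max_{j\in\mathcal N(i)}\xi_j\Big)\Big]\le\vartheta^q$;

**(b)** $\gamma_i$ is concave, and $\mathcal B_i+2^{q-1}\big(\phi_i(\kappa_i)+\phi_i(d_i^{1/q}\vartheta)\big)\le\vartheta^q$.

Then the networks $M$ and $\hat S$ of Section 2.3 are $(2\varepsilon+\vartheta,\mu)$-(alternatingly) bisimilar.

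*Proof.* Apply $\delta$-ISS to constant inputs $(u,v)$ and $(u,v')$ from a common initial state, and let $k\to\infty$. This shows that

$$\omega_i(r):=\sup_{u,\ \|v-v'\|\le r}\frac{\|h_i(u,v)-h_i(u,v')\|}{1-L_i}\le\gamma_i(r).$$

The function $\omega_i$ is nondecreasing. It is subadditive because a segment in the convex set $V_i$ can be split at any intermediate point. So Assumption 1 holds, and (H1) gives the first inequality of (4) with $\eta=\varepsilon$.

By Lemma 2, the second inequality of (4) follows from $\mathcal B_i+4^{q-1}\Gamma_i^q\le\vartheta^q$. Under (a), this is immediate from (C2).

Under (b), put $r=\kappa_i+d_i^{1/q}\vartheta$. Since $\max_j\xi_j^q\le\sum_j\xi_j^q$, we have $\|\kappa_i+\max_j\xi_j\|_q\le r$. If $r=0$, then $\Gamma_i=0$. Otherwise $\gamma_i$ lies below a supporting line at $r$ with nonnegative coefficients, and Minkowski's inequality gives

$$\Gamma_i\le\gamma_i(r)\le\gamma_i(\kappa_i)+\gamma_i(d_i^{1/q}\vartheta).$$

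By (C2), $4^{q-1}\Gamma_i^q\le2^{q-1}\big(\phi_i(\kappa_i)+\phi_i(d_i^{1/q}\vartheta)\big)$, as needed. Theorem 1 now applies with $\eta=\varepsilon$. $\square$

In the proof of [1, Theorem 7], the second term of (H4) stands in for the expected value of $\phi_i$ at the internal input mismatch. Condition (a) retains that expectation, with the maximum over neighbours prescribed by the input metric. Condition (b) is exactly (H4) when the gain is concave, $d_i=1$ and $\vartheta_i=\vartheta$.

**Remark 1 (additive coupling).** Suppose that

$$\|h_i(u,v)-h_i(u,v')\|\le(1-L_i)\sum_{j\in\mathcal N(i)}c_{ij}\|v_j-v_j'\|,\qquad\gamma_i(r)=r\sum_jc_{ij},$$

with $c_{ij}\ge0$. Estimating each neighbour separately in Lemma 1 replaces the $\omega_i$ term in (5) by $\sum_jc_{ij}(\kappa_i+\xi_j)$. We may therefore replace $\Gamma_i$ by $\gamma_i(\kappa_i+\vartheta)$ and delete the factor $d_i^{1/q}$ from (b). For these networks, which include linear networks of scalar subsystems with their usual gains, the printed inequality (H4) with $\vartheta_i=\vartheta$ suffices for every degree.

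**Remark 2 (larger gains).** For $\omega_i(r)=cr$ with any $c<1$, the first inequality of (4) holds with $\eta=2c(\varepsilon+\mu)/(1-c)$. By contrast, (H1) requires a linear gain to be at most $1/3$ when $\varepsilon>0$.

**Remark 3 (adversarial internal inputs).** One may instead regard $\hat u$ alone as the input of $\hat S$, and the choice of $\hat v$ as nondeterminism, as in [1, Remark 3]. The proof of Theorem 1 still gives both ordinary simulations and $M\,\widehat\preccurlyeq\,\hat S$, the direction used to refine controllers.

The remaining relation $\hat S\,\widehat\preccurlyeq\,M$ can fail (Example 2). It holds under the following additional conditions: the composition is compatible, each $\hat S_i$ has external input set $U_i$ and admits all its inputs, and $\hat S_i\preccurlyeq^{\varepsilon_i,\mu_i}S_i$ can be witnessed with $u_i=\hat u_i$. Indeed, build $\mathcal R$ from these witnesses and answer $u$ with $\hat u=u$. Case 2 then matches every abstract successor using that same $u$.

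## 5 Case study: Two counterexamples

### 5.1 A linear star network

**Example 1.** Let $q=1$, $m\ge250$ and $p=1/m$. There are $m$ leaves, each with state set $[0,2]$ and no neighbours. There is one hub, with $X_0=V_0=[0,2]^m$, whose neighbours are the leaves. The dynamics are

$$\begin{aligned}
\mathbf x_j(k+1)&=\tfrac12\mathbf x_j(k)+\mathbf w_j(k),\qquad 1\le j\le m,\\
\mathbf x_0(k+1)&=\tfrac12\mathbf x_0(k)+\tfrac1{20}\big(\mathbf x_1(k),\dots,\mathbf x_m(k)\big).
\end{aligned}$$

Each noise equals $1$ with probability $p$ and $0$ otherwise. All initial states are $0$, and external input sets are singletons. For every $i$, take $\hat S_i=S_i$ and

$$\beta_i(r,k)=2^{-k}r,\qquad\gamma_i(r)=\phi_i(r)=r/10,\qquad\psi_i=4p,\qquad\lambda_i=\tfrac14,\qquad\bar\alpha_i\equiv p,$$

$$\varepsilon_i=\mu_i=\kappa_i=\vartheta'=p,\qquad\vartheta_i=5p.$$

Conventions (C1)–(C3) are clear, and all the printed hypotheses hold.

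- **(H1)** The $\delta$-ISS bound is a geometric sum, and $\beta_i(p,1)+\gamma_i(5p)=p$.
- **(H2)** Independent noises contribute at most $2p/(1-\frac12)=\psi_i$, and the noise combination in (3) has mean at most $p$. For $q=1$, the remaining requirement of [1, Assumption 1] is $\bar\alpha_i(k)+s_i(k)<(1-\lambda_i)\psi_i$. The left side is below $2p$ and the right side is $3p$.
- **(H3)** Equal inputs preserve the local relation $\mathbb E\|\mathbf x_i-x_i\|\le5p$, since $5p/2+p\le5p$. The other requirements hold because $\hat S_i=S_i$.
- **(H4)** We have $\mathcal B_i\le\mathcal B_i^0+\vartheta'\le4p$, and $4p+p/10+p/2\le5p$.

The precision asserted in [1] is therefore $2\varepsilon+\vartheta=7p$.

In the abstract network the leaves stay at $0$. Hence (2) gives $\|\hat v_0\|\le3p$, and so $\|\hat x_0(k)\|\le0.3p$ at all times. In the stochastic network, $\mathbf x_0(2)=\frac1{20}(\mathbf w_1(0),\dots,\mathbf w_m(0))$. Thus every abstract trajectory satisfies

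$$\mathbb E\|\mathbf x_0(2)-\hat x_0(2)\|\ge\frac{1-(1-p)^m}{20}-0.3p>0.03-0.3p>7p.$$

Each of the four simulations would relate some pair of states at time $2$, so all four fail. As $m\to\infty$, the asserted precision tends to zero while the error stays bounded away from zero. Enlarging the precision by a universal constant factor therefore cannot repair the printed statement.

### 5.2 Adversarial internal inputs

**Example 2.** Take one noiseless subsystem that is its own neighbour. Let $X=V=[-2,2]$, $X^0=\{0\}$ and $U=\{\pm p/2\}$, where $0<p<2/7$. Give its abstraction the same sets, and use the transition maps

$$f(x,u,v)=\tfrac12x+\operatorname{sgn}u,\qquad\hat f(x,u,v)=\tfrac12x+\operatorname{sgn}u\operatorname{sgn}v,$$

with $\operatorname{sgn}0=1$. Matching $(u,v)$ with $(u\operatorname{sgn}v,v)$ shows that the two systems are $(0,p)$-alternatingly bisimilar. With the constants of Example 1, both (H4) and the hypotheses of Corollary 1(b) hold.

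Suppose now that $\hat v$ is adversarial. Both $\hat v=p$ and $\hat v=-p$ satisfy (2) initially, so every $\hat u$ has the two successors $1$ and $-1$. The concrete successor is one of these points. Hence $\hat S\,\widehat\preccurlyeq\,M$ fails for every precision below $2$, and in particular for $7p$.

## 6 Conclusion

For contracting subsystems satisfying (4), with abstract internal inputs selected alongside external ones, compositional (alternating) bisimilarity follows from the recursion (5) and one matching argument. Under conventions (C1)–(C3), this gives the main result of [1] with its original precision, once the gain inequality accounts for the maximum over neighbours. Without a correction, that result fails even for linear networks.
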